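# The Utility Cost of Hiding an Employer's Size from Bayesian Attackers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical agencies must keep readers from inferring the size of a business too precisely. Haney et al. (SIGMOD 2017) formalized this duty as a Pufferfish requirement. Sizes within a factor $1+\alpha$ must be $\epsilon$-indistinguishable to every attacker with independent beliefs about workers. They proposed ER-EE privacy to meet it. We show that ER-EE privacy does not meet it. In its original pure form, the requirement for a single nonempty establishment limits an entire release on $N$ workers to $O((\epsilon/\alpha)\log N)$ nats.

We then determine the cost of the requirement when it allows a small failure probability $\delta$ and covers only sizes up to a public bound $B$, for small $\alpha\le\epsilon\le1$. The answer depends on the attacker's *crowd size* $h$, roughly the number of workers he cannot tell apart. Consider a sufficiently large table whose cells have average size $\bar n$ and exclude the protected establishment. If $h\le B/2$, the optimal root-mean-square error is of order $\alpha B/\epsilon$. If $h$ exceeds a constant times $B(1+(\alpha/\epsilon)\log(N/\delta))$, it is $(\alpha B/\epsilon)\sqrt{\min\{1,\bar n/h\}}$, up to a factor $O(\sqrt{\log(N/\delta)})$. Both statements hold whenever that error is at most $\bar n$. For such large crowds, sampling the workers first lets any suitably private anonymous algorithm meet the employee, size and shape requirements together.

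**Keywords:** Pufferfish privacy, establishment data, attribute privacy, lower bounds

## 1. INTRODUCTION

Employment tables describe workers and the establishments that employ them, and both are entitled to confidentiality. The existence of an establishment is public, as is its rough size. Its precise size and the composition of its workforce are not. These secrets are aggregates over many records, so differential privacy for workers does not protect them.

Haney et al. [10] translated the U.S. rules for such data into three Pufferfish requirements, on employees, employer size and employer shape. Each bounds the Bayes factor available to an attacker whose prior treats workers as independent. They then defined ER-EE privacy, under which neighboring databases differ by an $\alpha$ fraction of one workforce, and stated that it implies the requirements. Its appeal is that the noise in a cell depends only on the establishments in that cell.

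That step overlooks the fact that each worker has one job. When an attacker supposes that a factory is larger, he also supposes that other employers are smaller. An accurate count of the shops in a town can therefore reveal the size of its factory. This reopens two questions.

- Can the requirements be met by a useful release?
- If so, how much accuracy must be given up?

Our contributions are as follows.

(i) We show that ER-EE privacy does not imply the size requirement, even against the weak attackers of [10]. We give the neighbor relation that is equivalent to the requirement for informed attackers (Sec. 4).

(ii) We show that the pure requirement, with no bound on protected sizes, caps the information in the whole release. For the U.S. population and the baseline parameters of [10], the cap is 83 bytes (Sec. 4.3).

(iii) We introduce the crowd size $h$, which interpolates between informed and weak attackers (Sec. 3.2). For $\delta>0$, sizes up to $B$ and sufficiently large $h$, we give a black-box method that meets all three requirements. It runs a private anonymous algorithm on a random sample of workers (Sec. 5).

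(iv) Our main result is a lower bound for all algorithms that matches these upper bounds (Sec. 6). Under the conditions in Table 1, it determines the error that protecting one establishment imposes on everyone else.

| Setting | Cost of protecting one establishment |
|---|---|
| $\delta=0$, all sizes, informed attackers | The release carries $O((\epsilon/\alpha)\log N)$ nats |
| Sizes up to $B$, crowd size $h\le B/2$ | Error $\alpha B/\epsilon$, up to a constant |
| Sizes up to $B$, crowd size $h\ge h_0$ | Error $(\alpha B/\epsilon)\sqrt{\min\{1,\bar n/h\}}$, up to $O(\sqrt{\log(N/\delta)})$ |

**Table 1:** Summary. The threshold $h_0$ is defined in Sec. 5. The last two rows assume the conditions of Theorem 6.1 and that the stated error is at most $\bar n$.

Apart from the shape requirement, nothing here is specific to employment. An establishment can be any category whose count must be hidden. Related work is in Appendix A and proofs are in Appendix B.

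## 2. PRELIMINARIES

**Databases and tables.** There is a universe $U$ of $N$ workers, a finite set $\mathcal E$ of establishments and a finite attribute domain $\mathcal A$. A database $D$ gives each worker a value in $\mathcal T=(\mathcal E\cup\{\bot\})\times\mathcal A$, where $\bot$ means not employed. A value not involving $\bot$ is a *job*. The *roster* of $e$ is the set of workers at $e$ together with their attributes, and $|e|$ is its size.

A *table* consists of $m$ disjoint nonempty sets of jobs, called cells. We write $n_v$ for the number of workers in cell $v$. The *error* of an estimate $\hat n$ is
$$\Big(\tfrac1m\textstyle\sum_v \mathbb E(\hat n_v-n_v)^2\Big)^{1/2}.$$

**Indistinguishability.** We write $P\approx_{\epsilon,\delta}Q$ if $P(F)\le\exp(\epsilon)Q(F)+\delta$ and $Q(F)\le\exp(\epsilon)P(F)+\delta$ for every event $F$. We use four standard facts.

1. The relation is preserved by post-processing.
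2. If two random inputs can be coupled so that their output laws are $(\epsilon,\delta)$-indistinguishable except with probability $\beta$, the mixed output laws are $(\epsilon,\delta+\beta)$-indistinguishable.
3. A chain of relations $(\epsilon_i,\delta_i)$ gives $(\sum\epsilon_i,\ \exp(\sum\epsilon_i)\sum\delta_i)$.
4. The relation holds if, under each law, the absolute log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$.

**ER-EE privacy.** Strong $\alpha$-neighbors [10] differ by adding at most $\max\{1,\alpha|e|\}$ jobs to one establishment $e$, with all other establishments unchanged. An algorithm is $(\alpha,\epsilon,\delta)$-ER-EE private if its output laws on such pairs are $(\epsilon,\delta)$-indistinguishable.

## 3. PRIVACY REQUIREMENTS

### 3.1 Employees, Size and Shape

An attacker is a product prior $\theta=\prod_{w\in U}\pi_w$. An *informed* attacker may hold any such prior. A *weak* attacker has the same prior for all workers, with attributes uniform and independent of the employer. Let $\mathcal M[\theta\mid s]$ be the law of the output of $\mathcal M$ when the database is drawn from $\theta$ conditioned on the event $s$.

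**DEFINITION 3.1 (REQUIREMENTS).** *Let $\Theta$ be a class of priors and let $B\le N$. Each requirement asks that $\mathcal M[\theta\mid s]\approx_{\epsilon,\delta}\mathcal M[\theta\mid s']$ for all $\theta\in\Theta$ and all of the following pairs $s,s'$ that have positive probability.*

- ***Employee:** a given worker has value $t$, or has value $t'$.*
- ***Size of $e$, up to $B$:** $|e|=x$, or $|e|=y$, where $x\le y\le\min\{B,\lceil(1+\alpha)x\rceil\}$.*
- ***Shape of $e$, up to $B$:** $|e|=z\le B$ under both events, and the number of workers at $e$ with attributes in a given set $X\subseteq\mathcal A$ is $a$, or is $a'$, where $0<a\le a'\le(1+\alpha)a$.*

By Bayes' rule, the case $\delta=0$ and $B=N$ gives Definitions 4.1–4.3 of [10].

### 3.2 Crowd Size

Fix $e$, and let $\pi_i(e)$ be the prior probability that worker $i$ is at $e$. If $\pi_i(e)<1$, let $\rho_i$ be the law of $i$'s value given that $i$ is not at $e$. Let $c(i,w)$ be the largest $c\in[0,1]$ such that $\rho_i\ge c\rho_w$ pointwise. Put $c(i,w)=0$ if $\pi_i(e)=1$.

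**DEFINITION 3.2 (CROWD SIZE).** *The class $\Theta_h$ consists of the product priors for which $\sum_{i\in U}c(i,w)\ge h$ for every establishment $e$ and every worker $w$ with $0<\pi_w(e)<1$.*

Thus $\Theta_1$ is the class of informed attackers, and weak attackers lie in $\Theta_N$. An attacker in $\Theta_h$ may know any number of workers exactly and divide the rest into labor markets of at least $h$ interchangeable people. If his beliefs within each market agree only up to a factor $\Lambda$ on every value, markets of $\Lambda^2h$ people suffice.

## 4. PROTECTION BY ER-EE PRIVACY

### 4.1 A Vulnerability

Take $\alpha=0.1$, $N=11{,}001$ and two establishments $e$ and $f$. A weak attacker places each worker at either one with probability $1/2$. The Log-Laplace algorithm of [10] is ER-EE private. For the cell containing only $f$, it reveals $\ln(|f|+10)$ plus Laplace noise of scale $2\ln(1.1)/\epsilon$.

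If $|e|=10{,}000$ then $|f|=1001$, and if $|e|=11{,}000$ then $|f|=1$. For large outputs, the log Bayes factor between these two sizes of $e$ is
$$\epsilon\,\frac{\ln(1011/11)}{2\ln 1.1}>23\epsilon .$$

The size claims in Theorems 7.1 and 7.2 of [10] are therefore false as stated. Their proof holds the other establishments fixed while the roster of $e$ changes. ER-EE privacy does limit what the records of $e$ itself contribute to a release, but the requirement asks for more.

### 4.2 The Equivalent Neighbor Relation

Our main tool is a coupling of conditioned product priors.

**LEMMA 4.1.** *Partition $\mathcal T$ into $T_1,T_2,T_3$, and let $\theta$ be a product prior. Suppose that the count vectors $(a,b,c)$ and $(a+k,b-k,c)$ both have positive probability. The two conditional laws can be coupled so that at most $2k$ workers have different values. If $T_3=\emptyset$, they can be coupled so that exactly $k$ workers differ, each moving from $T_2$ to $T_1$.*

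Call $D$ and $D'$ *transfer neighbors at $e$* if $D'$ arises from $D$ by moving at most $\lceil\alpha|e|\rceil$ outside workers into $e$. The workers may come from anywhere and may receive any attributes.

**THEOREM 4.2.** *An algorithm $\mathcal M$ meets the size requirement for $e$ up to $B$ against informed attackers if and only if $\mathcal M(D)\approx_{\epsilon,\delta}\mathcal M(D')$ for all transfer neighbors at $e$ with $|e|\le B$ in both.*

### 4.3 The Capacity of a Release

Repeated transfers let one establishment absorb the whole economy in logarithmically many steps. Pure privacy must hold along the entire path.

**THEOREM 4.3.** *Let $0<\alpha\le1$ and $k=\lfloor\alpha N/(1+\alpha)\rfloor\ge1$, and put*
$$t=\lceil\ln N/\ln(1+\alpha)\rceil+2\lceil N/k\rceil .$$
*Suppose $\mathcal M$ meets the size requirement for one establishment $e$ with $\delta=0$ and $B=N$.*

*(a) If it does so against informed attackers, then $I(D;\mathcal M(D))\le\epsilon t$ nats for every random database $D$ in which $e$ is nonempty.*

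*(b) Suppose it does so only against weak attackers. Let $\theta$ be a random weak prior with $0<\pi_w(e)<1$, and draw $D$ from $\theta$ conditioned on $|e|\ge1$. Then $I(\theta;\mathcal M(D))\le\epsilon t$ nats.*

For $N=3.3\times10^8$, $\alpha=0.1$ and $\epsilon=2$, we have $t=230$. Everything published from the database can then carry at most 460 nats, or 83 bytes. The requirement has to be relaxed, and the rest of the paper allows $\delta>0$ and $B<N$.

## 5. ALGORITHMS

From now on we assume $\alpha\le1/8$, $\epsilon\le1$, $0<\delta\le\epsilon/10$ and $\alpha B\ge4$. We put
$$r=\alpha B,\qquad L=\ln(100N/\delta),\qquad h_0=\max\{4(B+1),\ 200\,rL/\epsilon\}.$$
Constants have not been optimized.

### 5.1 Arbitrary Crowd Size

Lemma 4.1 reduces all three requirements to group privacy.

**PROPOSITION 5.1.** *Adding independent Laplace noise of scale $4r/\epsilon$ to every cell of a table meets all three requirements, for all establishments up to $B$, against informed attackers. This holds even with $\delta=0$.*

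This adds noise on the scale of the largest protected employer to every cell, however small.

### 5.2 Large Crowds

Against a large crowd we can do much better. The workers hired by $e$ are missing from a large pool, and sampling hides their absence.

Two multisets of jobs are *wide neighbors* if they agree except at one establishment, where they are $S_0\uplus S_1$ and $S_0\uplus S_2$ with
$$|S_1|,|S_2|\le12\alpha|S_0|+4L.$$
A *base algorithm* is an algorithm on multisets of jobs whose output laws on wide neighbors are $(\epsilon/2,\delta/8)$-indistinguishable. In particular, it does not see worker identities.

Wide neighbors are joined by at most $21L$ strong $\alpha$-neighbor steps, since each step from $S_0$ can add $\max\{1,\lfloor\alpha|S_0|\rfloor\}$ jobs. Hence every $(\alpha,\epsilon/(42L),\delta/(504L))$-ER-EE private algorithm on multisets of jobs is a base algorithm.

> **Algorithm 1** Sample and Release
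>
> **Input:** database $D$, crowd size $h$, base algorithm $\mathcal M_0$
>
> 1. Set $\gamma\leftarrow200\,r^2L/(\epsilon^2h)$ and $p\leftarrow1/(1+\gamma)$.
> 2. Retain each worker independently with probability $p$.
> 3. Output $\mathcal M_0(H)$, where $H$ is the multiset of jobs of the retained workers.

**THEOREM 5.2.** *If $h\ge h_0$, Algorithm 1 meets the size and shape requirements for all establishments up to $B$ against $\Theta_h$. It meets the employee requirement against all informed attackers.*

The base algorithm may produce tables, regressions or synthetic data. The sampling rate does not depend on this choice.

### 5.3 Releasing a Table

Partition the establishments into groups $g$ and the attribute domain into classes. Each cell is a pair consisting of a group and a class. The following base algorithm first chooses a noise scale privately.

> **Algorithm 2** Scaled Laplace
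>
> **Input:** multiset of jobs $H$, sampling rate $p$
>
> Set $b\leftarrow48\alpha/\epsilon$ and $\tau\leftarrow12\alpha+bL$. For each group $g$:
>
> 1. Set $\psi_g\leftarrow12\alpha X_g+4L$, where $X_g$ is the largest establishment size in $g$ under $H$.
> 2. Draw $\zeta$ with density proportional to $\exp(-|\zeta-\tau|/b)$ on $[0,2\tau]$. Set $\tilde\psi_g\leftarrow\psi_g\exp(\zeta)$.
> 3. Add Laplace noise of scale $8\tilde\psi_g/\epsilon$ to each cell count of $H$ in $g$, and divide by $p$.

**THEOREM 5.3.** *Algorithm 2 is a base algorithm, and using it in Algorithm 1 gives unbiased estimates. Suppose $\alpha L\le\epsilon/100$, and let $x_g$ be the largest true establishment size in group $g$. Then every cell $v$ in $g$ has root-mean-square error at most*
$$\sqrt{\gamma n_v}+O\!\left(\frac{\alpha x_g+(1+\gamma)L}{\epsilon}\right).$$

The term $\alpha x_g/\epsilon$ protects the cell's own establishments, and the smooth-sensitivity algorithms of [10] have the same term for cells defined by establishment attributes. The term $\sqrt{\gamma n_v}$ protects establishments elsewhere. We show next that it cannot be avoided.

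## 6. THE UTILITY COST

Fix an establishment $e$ and a table of $m\ge2$ cells, none of which contains a job at $e$. Consider the databases with $|e|\le B$ and $\sum_vn_v\le m\bar n$. Let $\sigma^*$ be the least worst-case error on these databases among algorithms that meet the size requirement for $e$ alone, up to $B$, against $\Theta_h$.

Put $\hat h=1$ if $h\le B/2$, and $\hat h=h$ otherwise. Define
$$\Phi=\frac{\alpha B}{\epsilon}\sqrt{\min\{1,\ \bar n/\hat h\}} .$$

**THEOREM 6.1 (MAIN THEOREM).** *There are absolute constants $c,C>0$ with the following property. In addition to the assumptions of Sec. 5, let $\alpha\le\epsilon$, $\bar n\ge1$, $m\bar n\ge C\hat h$ and $N\ge B+m\bar n$. Then*
$$\sigma^*\ge c\,\min\{\bar n,\Phi\}.$$
*Moreover, $\sigma^*\le6\Phi$ if $h\le B/2$, and $\sigma^*\le15\sqrt L\,\Phi$ if $h\ge h_0$.*

The lower bound applies to biased and inefficient algorithms as well. It has three consequences.

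**A small crowd gives no advantage.** If $h\le B/2$, the establishment can hire almost the whole crowd, and the few who remain have nowhere to hide. Group privacy is then optimal.

**For small cells and large crowds, sampling is nearly optimal.** Suppose $h\ge h_0$, $\bar n\le h$ and $\Phi\le\bar n$. No algorithm improves on the sampling error $\sqrt{\gamma\bar n}$ by more than a factor $O(\sqrt L)$.

**The cost has a threshold.** In that regime, the error stays below the Poisson scale $\sqrt{\bar n}$ exactly when $\alpha B\lesssim\epsilon\sqrt h$, up to a factor $O(\sqrt L)$. Beyond this point, the census is no more accurate than a survey of about $(\epsilon h/\alpha B)^2$ people per market of $h$ workers.

## 7. CONCLUSIONS

Independence among workers is not enough to confine the cost of hiding an aggregate to the records that make it up. The pure size requirement permits almost no publication. Its relaxed form can be met, at a cost governed by the largest protected employer and the attacker's crowd size.

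Some gaps remain. The bounds for large crowds differ by a factor $\sqrt L$, and they are not matched in general for $B/2<h<h_0$. The lower bound requires a table that holds a constant multiple of $\hat h$ workers, so it does not cover attackers who treat the entire population as one crowd. The guarantee of Algorithm 1 concerns one sample. Several releases should be combined within the base algorithm and computed from that sample.

# APPENDIX

## A. RELATED WORK

**Protecting aggregates:** Kifer and Machanavajjhala [14] introduced Pufferfish and left general aggregate secrets as an open direction. Zhang et al. [22] and Chen and Ohrimenko [4] give mechanisms for such secrets. These calibrate noise to the conditional law of a given query, through Gaussian or translation assumptions or through the Wasserstein method of [18]. Our upper bound covers a nonparametric class of priors and arbitrary base algorithms, and we match it with a lower bound for tables. Resampling was studied empirically as a defense against property inference in [19].

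**Establishment data:** Later proposals [17, 21] give guarantees that compare databases differing in one establishment. Our results do not contradict those guarantees. They show what is additionally needed to bound prior-to-posterior inference.

**Impossibility results:** The no-free-lunch theorem [13] uses correlated priors. It is also known that public constraints change the appropriate neighbor relation [12, 13]. Here the prior is independent, and the dependence comes from conditioning on the secret. Theorem 4.3 applies the group-privacy argument familiar from packing bounds [11].

**Techniques:** The two-part case of Lemma 4.1 is a classical monotone coupling related to Efron's theorem [6]. The three-part case is derived from [3, 16]. Lemma B.1 adapts the blanket and clone decompositions [1, 7]. Relying on an attacker's uncertainty goes back to noiseless privacy [2], and combining crowds with sampling appears in [8]. Algorithm 2 combines a smooth sensitivity bound [15] with truncated Laplace noise [9]. The random-sign statistic in the lower bound is in the style of tracing attacks [5].

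## B. PROOFS

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two published facts.

**Closure** [20, Lemma 2.4]. Each of the following maps a stable polynomial to a stable or zero polynomial: differentiation; setting a variable to a real number; and the inversion $f(s)\mapsto s^df(-1/s)$, where $d$ is the degree of $f$ in $s$.

**Covering** [16, Proposition 2.2; 3]. Let $R$ be a random set of fixed size whose generating polynomial $\mathbb E\prod_{i\in R}u_i$ is stable. Suppose $0<\Pr[w\in R]<1$. Then the laws of $R\setminus\{w\}$ given $w\notin R$ and given $w\in R$ can be coupled so that the first set is the second plus one element.

**PROOF OF LEMMA 4.1.** The polynomial
$$\prod_w\big(\pi_w(T_1)\,s+\pi_w(T_2)\,u_w+\pi_w(T_3)\,t\big)$$
is stable. By closure, so is its coefficient of $t^c$, which we write as $\sum_js^jg_j(u)$. Up to normalization, $g_j$ generates the set of workers in $T_2$ given that $T_1$ has $j$ workers and $T_3$ has $c$.

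Setting every $u_w=1$ gives a real-rooted polynomial with nonnegative coefficients. Such a coefficient sequence has no internal zeros. All intermediate count vectors therefore have positive probability, and by composing couplings it suffices to treat $k=1$.

Differentiate $a$ times in $s$ and invert. Then differentiate until the degree in $s$ is one, and invert again. Up to sign, the result is $c_0g_a+c_1s\,g_{a+1}$ with $c_0,c_1>0$. This polynomial is stable, homogeneous and multi-affine. Apply covering, with $s$ representing an extra element. It couples the two $T_2$-sets so that exactly one worker $w$ leaves $T_2$. If $T_3=\emptyset$, this is the required coupling of parts.

Otherwise, condition on the two $T_2$-sets. Their complements are $I$ and $I\cup\{w\}$. Let $\nu$ be the law on $c$-element subsets of $I\cup\{w\}$ generated by the coefficient of $s^{|I|+1-c}$ in
$$(s+u_w)\prod_{i\in I}\big(\pi_i(T_1)\,s+\pi_i(T_3)\,u_i\big).$$
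In the first database, the $T_3$-set $R$ has law $\nu(\cdot\mid w\notin R)$. In the second, its law is a mixture of $\nu(\cdot\mid w\notin R)$ and $\nu(\cdot\mid w\in R)$. By covering, the two sets can be made equal, or made to differ by exchanging $w$ with one other worker. So at most two workers change parts.

Given the parts, the workers' values are independent. We give the same value in both databases to every worker whose part is unchanged. □

**PROOF OF THEOREM 4.2.** Let $D,D'$ be transfer neighbors. Give each moved worker $w$ the uniform prior on $\{D(w),D'(w)\}$, and let all other workers be known. Conditioning on the two sizes of $e$ gives exactly $D$ and $D'$. This proves necessity.

For sufficiency, apply Lemma 4.1 with $T_1$ the jobs at $e$ and $T_3=\emptyset$. The coupled databases are transfer neighbors. □

**PROOF OF THEOREM 4.3.** (a) Fix an attribute $a^*$, and let $D^*$ place every worker at $e$ with attribute $a^*$. From any $D$ with $|e|\ge1$, at most $\lceil\ln N/\ln(1+\alpha)\rceil$ transfers bring all workers into $e$.

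Since $k\le\alpha(N-k)$, we can then remove up to $k$ workers and rehire them with attribute $a^*$ in two steps. Thus $D$ is within $t$ steps of $D^*$. Theorem 4.2 gives $\mathcal M(D)\le\exp(\epsilon t)\mathcal M(D^*)$ as measures. Therefore
$$I(D;\mathcal M(D))\le\mathbb E\,\mathrm{KL}\big(\mathcal M(D)\,\|\,\mathcal M(D^*)\big)\le\epsilon t .$$

(b) Under each such prior, every size has positive probability. Chaining the requirement gives
$$\mathcal M[\theta\mid |e|=x]\le\exp(\epsilon t)\,\mathcal M[\theta\mid|e|=N]\qquad(x\ge1).$$
Given $|e|=N$, all workers are at $e$ with independent uniform attributes. The right side therefore does not depend on $\theta$. Average over $x$ and conclude as in (a). □

**PROOF OF PROPOSITION 5.1.** For size, Lemma 4.1 gives a coupling in which at most $\lceil\alpha x\rceil\le2r$ workers differ.

For shape, let $T_1$ be the jobs at $e$ with attributes in $X$, let $T_2$ be the other jobs at $e$, and let $T_3$ be all remaining values. Then at most $2(a'-a)\le2\alpha z\le2r$ workers differ.

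For the employee requirement, one worker differs. In every case the two tables are within $4r$ in $L_1$ distance. □

Put $\beta=\exp(-L)=\delta/(100N)$, and fix $e$ and $\theta\in\Theta_h$. Let $W$ be a set of workers that contains all those with $\pi_i(e)=1$. Draw the value of each $i\notin W$ independently from $\rho_i$, and retain each such worker with probability $p$. Let $O(W)$ be the multiset of retained values.

**LEMMA B.1.** *If $h\ge h_0$, $|W|\le B$, $w\notin W$ and $0<\pi_w(e)<1$, then*
$$O(W)\approx_{\epsilon/(4r),\,3\beta}O(W\cup\{w\}).$$

**PROOF.** For each $i\notin W\cup\{w\}$, write $\rho_i=c(i,w)\rho_w+(1-c(i,w))\rho_i'$. Call $i$ a *twin* if its value is drawn from the first component.

The number $J$ of twins is a sum of independent indicators, with mean at least $h-B-1\ge3h/4$. By Chernoff's bound, $J\ge h/2$ except with probability $\exp(-h/24)\le\beta$.

Condition on a set of $J\ge h/2$ twins, and on the values and retention of all non-twins other than $w$. The worker $w$ behaves as one more twin. The two multisets are therefore the same post-processing of a count with law $P=\mathrm{Bin}(J,p)$ or $Q=\mathrm{Bin}(J+1,p)$.

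For a count $k$, put $Z=J+1-k$ and $\mu=(J+1)(1-p)$. Then $P(k)/Q(k)=Z/\mu$. Under either law, $Z$ has mean within $p$ of $\mu$ and variance at most $\mu p$. Bernstein's inequality shows that, except with probability $2\beta$,
$$\Big|\frac Z\mu-1\Big|\le\sqrt{\frac{2pL}{\mu}}+\frac{2L}{\mu}\le\sqrt{\frac{4L}{h\gamma}}+\frac{4L}{h}+\frac{4L}{h\gamma}\le\frac{\epsilon}{5r}.$$
The last step uses $4L/(h\gamma)=\epsilon^2/(50r^2)$ and $4L/h\le\epsilon/(50r)$. Hence $|\ln(P(k)/Q(k))|\le\epsilon/(4r)$ outside that event. □

**PROOF OF THEOREM 5.2.** Consider a pair of size or shape events for $e$. Couple the two rosters $E,E'$ as in Proposition 5.1, and fix an outcome of the coupling. Let $W,W'$ be their sets of workers.

Both events depend only on the roster. Given the roster $E$, the outsiders are therefore independent with laws $\rho_i$. The output has the law of $\mathcal M_0(S(E),O(W))$, where $S(E)$ is an independent sample of $E$ and non-jobs are discarded. We change the two arguments in turn.

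*The outsiders.* Pass from $W$ to $W\cap W'$ and then to $W'$, one worker at a time. There are at most $2r$ steps. Each worker involved is at $e$ in one possible database and outside it in another, so Lemma B.1 applies to every step. The parameters sum to at most $(\epsilon/2,\ 6r\beta)$.

*The roster.* Let $z_0$ workers appear in both rosters with the same attributes, and let $j$ other workers appear in at least one. For size, $j\le\alpha z_0+1$. For shape, $j\le2\alpha z$ and $z_0\ge z-2\alpha z\ge3z/4$. In both cases $j\le3\alpha z_0+1$.

Use the same retention coins for both rosters. Let $z_0'$ and $j'$ be the retained numbers of the two kinds. For a binomial $X$ with mean $\mu$, Markov's inequality applied to $2^X$ and $2^{-X}$ gives
$$\Pr[X>2\mu+2L]\le\exp(-L),\qquad\Pr[X<\mu/2-L]\le\exp(-L).\tag{1}$$
So except with probability $2\beta$, we have $pz_0\le2z_0'+2L$ and
$$j'\le2pj+2L\le12\alpha z_0'+12\alpha L+2+2L\le12\alpha z_0'+4L .$$
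For any fixed outsiders, the two inputs to $\mathcal M_0$ are then wide neighbors. This change costs $(\epsilon/2,\ \delta/8+2\beta)$.

Since $(6r+2)\beta\le\delta/100$, chaining gives parameters $(\epsilon,\ 3(\delta/100+\delta/8))$, which are within $(\epsilon,\delta)$. Averaging over the coupling proves the size and shape requirements.

Finally, changing one worker's value removes at most one sampled job and adds at most one. These are two wide-neighbor steps, with total cost at most $(\epsilon,3\delta/4)$. Under a product prior, conditioning on that worker does not affect the others. This proves the employee requirement. □

**PROOF OF THEOREM 5.3.** Take wide neighbors that differ within group $g$, and let $\psi$ be the smaller of their two values of $\psi_g$. Then $|S_1|,|S_2|\le\psi$. So $X_g$ changes by at most $\psi$, the value $\ln\psi_g$ changes by at most $12\alpha$, and the counts change by at most $2\psi$ in $L_1$.

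On their common support, the two densities of $\ln\tilde\psi_g$ have ratio at most $\exp(12\alpha/b)=\exp(\epsilon/4)$. Each puts mass at most $\beta\le\delta/8$ outside that support. Since $\tilde\psi_g\ge\psi$ always, the Laplace step costs a further $\epsilon/4$. Other groups are unaffected, so Algorithm 2 is a base algorithm.

The estimate is unbiased, and its variance is
$$\gamma n_v+128\,\mathbb E[\tilde\psi_g^2]/(\epsilon p)^2 .$$
If $\alpha L\le\epsilon/100$, then $\tilde\psi_g\le3\psi_g$. Apply the first bound in (1) with $L+u$ in place of $L$, and take a union bound over the at most $N$ nonempty establishments. This gives
$$\Pr[X_g>2px_g+2L+2u]\le\exp(-u)\qquad(u\ge0).$$
Hence $\mathbb E[\psi_g^2]=O((\alpha px_g+L)^2)$. Substituting $1/p=1+\gamma$ proves the bound. □

**PROOF OF THEOREM 6.1.**

**Upper bounds.** Proposition 5.1 gives error $4\sqrt2\,r/\epsilon$ for every $h$. This suffices when $h\le B/2$ or $\bar n\ge h$.

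If $h\ge h_0$, publish the sampled cell counts divided by $p$. The table excludes $e$, so it is a function of $O(W)$. The outsider step in the proof of Theorem 5.2 shows that the size requirement for $e$ holds. The error is at most $\sqrt{\gamma\bar n}\le15\sqrt L\,(r/\epsilon)\sqrt{\bar n/h}$.

**Lower bound.** The idea is to hide a labor market among the cells. The algorithm cannot tell which cells form the market, so its errors over them tend to cancel. An attacker who knows the market adds up those cells and learns how many workers are missing.

*Step 1: Setup.* Let $\mathcal M$ meet the requirement with worst-case error $\sigma$. Randomly permuting the workers before running $\mathcal M$ preserves both properties. We may therefore assume that $\mathcal M$ ignores identities.

Fix one job in each cell, one job at $e$ and one non-employed value. We use only databases built from these values, so an input is described by $(n_v)_v$ and $|e|$. If these counts total more than $N$, let the output be zero. Put
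$$H=\max\{\hat h,\ 2\cdot10^7\},\qquad\lambda=\bar n/200,\qquad s=\lceil2H/\lambda\rceil,$$
$$\Delta=\Big\lfloor\min\Big\{\frac r{4\epsilon},\ \frac{\lambda\sqrt s}{400}\Big\}\Big\rfloor,\qquad x=\lceil B/2\rceil,\qquad y=x+\Delta .$$

For large enough $C$ we have $2s\le m$. We have $\Delta\ge1$ because $r\ge4$ and $\lambda\sqrt s\ge\sqrt{H/100}\ge400$. Since $\alpha\le\epsilon$, we also have $\Delta\le B/4$, and hence $y\le B$.

We will show that
$$\sigma>\Delta/(60\sqrt s).\tag{2}$$
This proves the theorem, because $s\le1+400H/\bar n$ and $H\le2\cdot10^7\,\hat h$. Suppose that (2) fails.

*Step 2: Symmetric data.* Draw independent $\xi_v$ with density $f(\xi)=(2/\lambda)\sin^2(\pi\xi/\lambda)$ on $[0,\lambda]$. Given these, draw independent $b_v\sim\mathrm{Poi}(\xi_v)$ and $g_v\sim\mathrm{Poi}(\lambda)$. Set $n_v=b_v+g_v$. Let $A_z$ denote this experiment with $|e|=z$, for $z\in\{x,y\}$.

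The event $G=\{\sum_vn_v\le m\bar n\}$ has probability at least $0.99$ by Markov's inequality. Write $d_v=\hat n_v-n_v$. By averaging, there is a fixed set $V_0$ of $2s$ cells with
$$\sum_{v\in V_0}\ \sum_{z\in\{x,y\}}\mathbb E_{A_z}[d_v^2\,\mathbf 1_G]\le4s\sigma^2 .$$

Split $V_0$ into $s$ pairs. From each pair, put a uniformly random member in $S$ and the other in $S'$, independently of everything else. Define
$$Z=\sum_{v\in S}d_v-\sum_{v\in S'}d_v .$$
The cross terms between pairs have mean zero, so $\mathbb E_{A_z}[Z^2\mathbf 1_G]\le8s\sigma^2$. For both values of $z$, it follows that
$$\Pr_{A_z}[\,|Z|\ge\Delta/2\,]\le0.01+32s\sigma^2/\Delta^2\le0.02 .\tag{3}$$

*Step 3: Shifted data.* Let $P_0=A_x$. Let $P_1$ be $A_y$ with one change: for $v\in S$, draw $g_v\sim\mathrm{Poi}(\lambda-\eta)$, where $\eta=\Delta/s<\lambda$.

Given $S$ and $S'$, the cell counts under $P_1$ are obtained by shifting $s$ of the variables $\xi_v$ by $-\eta$ in $A_y$. The function $\sqrt f$ is absolutely continuous, and its derivative has $L_2$ norm $\pi/\lambda$. Hence
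$$\big\|\sqrt f-\sqrt{f(\cdot+\eta)}\big\|_2\le\pi\eta/\lambda .$$
Squared Hellinger distance is subadditive over products. The laws of $(S,S',n)$ under $P_1$ and $A_y$ are therefore within total variation distance $\pi\eta\sqrt s/\lambda\le\pi/400<0.01$. Both experiments have $|e|=y$, so (3) gives
$$P_1[\,|Z|\ge\Delta/2\,]\le0.03 .\tag{4}$$

*Step 4: The attacker's knowledge.* Define
$$\mu=\sum_{v\in S}g_v+|e|-x,\qquad\kappa=\big(S,\ S',\ (b_v)_{v\in S},\ (n_v)_{v\notin S},\ \mu\big).$$
In both experiments, $\mu$ is independent of the other components of $\kappa$, and those components have the same law. Put $\nu=s\lambda-\Delta$. Then $\mu\sim\mathrm{Poi}(\nu+\Delta)$ under $P_0$, and $\mu\sim\Delta+\mathrm{Poi}(\nu)$ under $P_1$.

With $K\sim\mathrm{Poi}(\nu)$, Jensen's inequality gives
$$\begin{aligned}\mathrm{KL}\big(\Delta+\mathrm{Poi}(\nu)\,\|\,\mathrm{Poi}(\nu+\Delta)\big)&=\Delta+\nu\ln\nu-(\nu+\Delta)\ln(\nu+\Delta)+\sum_{i=1}^{\Delta}\mathbb E\ln(K+i)\\&\le\sum_{i=1}^\Delta\ln(\nu+i)-\int_0^\Delta\ln(\nu+u)\,du\\&\le\Delta/\nu\ \le\ 1/399 .\end{aligned}$$
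By Pinsker's inequality, the two laws of $\kappa$ are within total variation distance $0.04$.

Call $\kappa$ *good* if $\mu\ge s\lambda/2$ and $\mu+\sum_{v\in S}b_v+\sum_{v\notin S}n_v\le m\bar n$. Under $P_0$, the second condition is the event $G$, and the first fails with probability at most $\exp(-s\lambda/8)$. So $\kappa$ is good with probability at least $0.98$.

*Step 5: The attacker's prior.* For good $\kappa$, define $\theta_\kappa$ as follows. A crowd of $x+\mu$ workers are each at $e$ with probability $1/2$, and otherwise in a uniformly random cell of $S$. All other workers are known. There are $b_v$ of them in each $v\in S$ and $n_v$ in each $v\notin S$, and the rest are not employed. This fits in $U$ because $N\ge B+m\bar n$.

The crowd has at least $h$ members. Indeed, $x\ge h$ if $h\le B/2$, and $\mu\ge H\ge h$ otherwise. Hence $\theta_\kappa\in\Theta_h$.

Independent Poisson variables with equal means are uniform multinomial given their sum. Given $\kappa$, the input under $P_0$ therefore has the law of $\theta_\kappa$ conditioned on $|e|=x$. Under $P_1$, it has the law of $\theta_\kappa$ conditioned on $|e|=y$.

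Since $\mu\ge\Delta$, every size between $x$ and $y$ has positive probability. Each application of the requirement can increase the size by $\lceil r/2\rceil$, and $\lfloor1/\epsilon\rfloor\,r/2\ge\Delta$. At most $1/\epsilon$ applications thus lead from $x$ to $y$. For every good $\kappa$ and every event $F$ determined by $\kappa$ and the output,
$$P_0[F\mid\kappa]\le3P_1[F\mid\kappa]+3\delta/\epsilon .\tag{5}$$

*Step 6: The test.* From $\kappa$ and the output, the attacker computes
$$T=\sum_{v\in S}(\hat n_v-b_v)-\mu-\sum_{v\in S'}(\hat n_v-n_v)=Z-(|e|-x).$$
Let $F=\{T>-\Delta/2\}$. By (3), $P_0[F]\ge0.98$. By (4), $P_1[F]\le0.03$.

Average (5) over good $\kappa$ under $P_0$, and then replace the law of $\kappa$ by its law under $P_1$. This gives
$$0.98\le P_0[F]\le0.02+3(0.03+0.04)+0.3=0.53,$$
a contradiction. Hence (2) holds. □
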